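# A square-root law for block-contractive mixed-integer Nash equilibrium problems with balanced weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani and Sagratella studied mixed-integer Nash equilibrium problems whose relaxed best-response map is a weighted block contraction with modulus $\alpha$, and whose mixed-integer best responses stay close to the relaxed ones. They confined all equilibria to a ball containing order $(1-\alpha)^{-n}$ lattice points, where $n$ is the number of variables. We determine how far this can be improved as $\alpha\to1$, for fixed dimensions, a fixed proximity constant and weights of bounded ratio.

For purely integer games in the Euclidean norm, the largest number of equilibria is $\Theta((1-\alpha)^{-m})$, where $m\le n/2$ is a cycle-packing number of the interaction digraph. A lattice search started at the relaxed equilibrium lists them with $O((1-\alpha)^{-m})$ queries. If interactions are unrestricted, every randomized algorithm needs this many queries merely to decide existence. In contrast, when all players have the same number $d\ge2$ of integer variables, one Jacobi orbit can visit a constant fraction of the lattice points of the ball. For any mixture of integer and continuous variables, we find the exact exponent for the number of integer parts of equilibria under box constraints and the maximum norm.

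## 1 Introduction

Integer restrictions can turn a game with exactly one Nash equilibrium into a game with many equilibria, or with none. The continuous relaxation of a mixed-integer Nash equilibrium problem (MI-NEP) then only indicates where to search. This paper asks how much searching remains when the relaxed best-response (BR) map is a contraction. The closest contributions fall into three groups.

- **Enumerative methods.** Branch-and-prune methods compute all equilibria of discrete games [2, 3], and branch-and-cut methods treat mixed-integer ones [4]. For a class of explicitly given piecewise linear payoffs, equilibria can be counted in polynomial time in fixed dimension [5].
- **Localization by contraction.** Fabiani and Sagratella [1] place all equilibria, and all cluster points of BR methods, in one ball of radius $O((1-\alpha)^{-1})$. They propose to enumerate over this region and leave the analysis to future work. Sankaranarayanan [6] bounds the diameter of BR cycles in lattice convex-quadratic games under a singular value condition.
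- **Fixed points and cycles.** The number of fixed points of a monotone Boolean network is related to packings of disjoint cycles [7]. For convex monotone homogeneous maps, the dimension of the fixed point set is bounded through a critical graph [8].

To our knowledge, the best bound available for the class of [1], both on the number of equilibria and on the cost of finding one, comes from counting lattice points in the ball. That count ignores the fact that a player's BR does not depend on the player's own strategy. We show that this fact removes at least half of the exponent in the purely integer case.

Our results are as follows. Dimensions and the proximity constant are fixed, and the weights have bounded ratio except in the last item.

- A search from the relaxed equilibrium covers the solution set with $O((1-\alpha)^{-m})$ unit cubes, for an explicit $m\le n/2$ (Theorem 1). This holds in the Euclidean norm, and in any norm in which projection onto the relaxed feasible sets is nonexpansive.
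- With $i$ integer variables, the equilibria have at most order $(1-\alpha)^{-\min\{i,m\}}$ distinct integer parts. Quadratic games attain this order in the maximum norm. They also attain it in the Euclidean norm if at least half of each player's variables are integer (Theorem 2).
- For purely integer games with unrestricted interactions, in either norm, deciding existence takes $\Theta((1-\alpha)^{-m})$ queries once the relaxed equilibrium is known (Theorems 1 and 3).
- For purely integer players of equal dimension $d\ge2$, the Jacobi method can have period $\Theta((1-\alpha)^{-n})$ (Theorem 4). Thus the ball has the right size for the iterates, although the equilibria occupy at most the square root of it, up to a constant factor.
- With unrestricted weights, the exponent for $N$ scalar integer players rises from $\lfloor N/2\rfloor$ to exactly $N-1$ (Proposition 2).

The games in Theorems 2–4 are strongly monotone and have separable quadratic costs in each player's own variables. In the Euclidean case they satisfy the sufficient conditions of [1, Propositions 2 and 6].

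## 2 Problem definition and main assumptions

Let $\mathcal I=\{1,\dots,N\}$ with $N\ge2$. Player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$ and solves
$$
\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad x^\nu\in Y_\nu:=\{x^\nu\in X_\nu:\ x^\nu_j\in\mathbb Z,\ j=1,\dots,i_\nu\}.
$$
Here $X_\nu$ is closed and convex, and $\theta_\nu$ is continuously differentiable and convex in $x^\nu$. The set $R_\nu(x^{-\nu})$ of minimizers is assumed nonempty. The minimizer over $X_\nu$ is assumed to exist and be unique. We call it $T_\nu(x^{-\nu})$ and put $T=(T_\nu)_{\nu\in\mathcal I}$.

The set of equilibria is $\mathcal S=\{x:\ x^\nu\in R_\nu(x^{-\nu})\text{ for all }\nu\}$. We order the players so that $n_1\ge\dots\ge n_N\ge1$, and write $X=\prod X_\nu$, $n=\sum n_\nu$ and $i=\sum i_\nu\ge1$. The vector $\pi(x)\in\mathbb R^i$ of integer-restricted coordinates is the *integer part* of $x$. The game is *purely integer* if $i=n$.

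Fix a norm $\|\cdot\|$ on the blocks. For weights $w_\nu\in[1/\omega,1]$, let $\|x\|_w=\max_\nu w_\nu\|x^\nu\|$. The first two assumptions are those of [1].

**Assumption 1.** For some $\alpha\in(0,1)$, we have $\|T(x)-T(y)\|_w\le\alpha\|x-y\|_w$ on $X$.

**Assumption 2.** For some $\beta>0$, we have $\|\hat x^\nu-T_\nu(x^{-\nu})\|\le\beta\sqrt{i_\nu}$ for all $\nu$, all feasible $x^{-\nu}$ and all $\hat x^\nu\in R_\nu(x^{-\nu})$.

**Assumption 3.** The Euclidean projection onto each $X_\nu$ is nonexpansive in $\|\cdot\|$.

Assumption 3 is automatic for the Euclidean norm. It also holds for every $\ell_p$ norm when the $X_\nu$ are boxes. By composing with the projections, we regard $T$ as an $\alpha$-contraction of all of $\mathbb R^n$. Its fixed point $\bar x$ is the relaxed equilibrium. Put
$$
\delta=1-\alpha,\qquad \rho=\beta\max_\nu w_\nu\sqrt{i_\nu},\qquad \mathcal B=\{x:\|x-\bar x\|_w\le\rho/\delta\}.
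$$
By [1, Theorems 3(iii) and 4(iii)], $\mathcal B$ contains $\mathcal S$ and every cluster point of the Jacobi iteration $x^{k+1,\nu}\in R_\nu(x^{k,-\nu})$, $\nu\in\mathcal I$.

Asymptotic notation refers to $\delta\to0$. Unless stated otherwise, its constants depend only on $n_1,\dots,n_N$, the norm, $\beta$ and $\omega$.

**Diagonal dominance.** For $C^2$ costs, let $\sigma_\nu=\inf_X\lambda_{\min}(\nabla^2_{x^\nu x^\nu}\theta_\nu)$ and $\bar\sigma_{\nu\mu}=\sup_X\|\nabla^2_{x^\nu x^\mu}\theta_\nu\|_2$. We call the game *diagonally dominant* if, for all $\nu$,
$$
\sigma_\nu>0\quad\text{and}\quad w_\nu\sum_{\mu\ne\nu}\bar\sigma_{\nu\mu}/w_\mu\le\alpha\sigma_\nu .
$$
The proof of [1, Proposition 2] then gives
$$
\|T_\nu(x^{-\nu})-T_\nu(y^{-\nu})\|_2\le\sum_{\mu\ne\nu}\frac{\bar\sigma_{\nu\mu}}{\sigma_\nu}\|x^\mu-y^\mu\|_2, \tag{1}
$$
and hence Assumption 1 in the Euclidean norm. A game is *strongly monotone* if its game mapping $(\nabla_{x^\nu}\theta_\nu)_\nu$ is.

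**The exponent.** An *interaction digraph* is a loopless digraph $G$ on $\mathcal I$ such that $T_\nu$ depends only on the blocks $x^\mu$ with $\mu\to\nu$. The complete digraph always qualifies. For a directed cycle $C$, possibly of length two, put $n_C=\min_{\nu\in C}n_\nu$. Define
$$
m(G)=\max\Big\{\sum_{C\in\mathcal C}n_C:\ \mathcal C\text{ is a family of vertex-disjoint cycles of }G\Big\},
$$
$$
m_*=\min\{\lfloor n/2\rfloor,\ n-n_1\}.
$$
Throughout, $m=m(G)$ for the Euclidean norm and $m=m_*$ for other norms.

For the complete digraph,
$$
m(G)=n_2+n_4+n_6+\cdots\le m_*.
$$
Indeed, the $k$ cycles with the largest $n_C$ use at least $2k$ players, so the $k$-th has $n_C\le n_{2k}$. The cycles $\{1,2\},\{3,4\},\dots$ give equality.

For example, with three players and two integer variables each, $\mathcal B$ has order $\delta^{-6}$ lattice points. Here $m=3$ in the maximum norm and $m=2$ in the Euclidean norm.

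## 3 Counting and enumerating the equilibria

Let $\Phi(x)=x-T(x)$ and $E_r=\{x\in\mathbb R^n:\|\Phi(x)\|_w\le r\}$. Assumption 2 gives $\mathcal S\subseteq E_\rho$. We show that $E_\rho$ is connected and has small volume. The volume is controlled by the Jacobian determinant of $\Phi$.

### 3.1 Determinant bounds

**Proposition 1.** *Let $A$ be a real block matrix such that $A_{\nu\mu}=0$ unless $\mu\to\nu$ in $G$, and $\|Av\|_w\le\alpha\|v\|_w$ for all $v$.*

*(i) In any norm, $\det(I-A)\ge(1-\alpha^2)^{m_*}$.*

*(ii) In the Euclidean norm, $\det(I-A)\ge c\,\delta^{m(G)}$, where $c>0$ depends only on $n_1,\dots,n_N$.*

*(iii) If $w_\nu\sum_\mu\|A_{\nu\mu}\|_2/w_\mu\le\alpha$ for all $\nu$, then $\det(I-A)\ge(1-\alpha^2)^{m(G)}$.*

For scalar blocks, item (i) goes back to Ostrowski [9]. The trace expansion in the proof of (iii) follows the scalar argument in [10, Theorem 1].

*Proof.* Conjugating by $\operatorname{diag}(w_\nu I)$, we may take all weights equal to one. All eigenvalues of $A$ have modulus at most $\alpha$, so $\det(I-A)>0$.

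(i) Since $A_{11}=0$, the rank of $A$ is at most $2(n-n_1)$. List $k=\min\{n,2(n-n_1)\}$ eigenvalues, with multiplicity, including all nonzero ones. Let $a_1,\dots,a_k$ be their real parts. Then $\det(I-A)\ge\prod_j(1-a_j)$.

Since $\operatorname{tr}A=0$, the vector $a$ lies in the polytope $\{a\in[-\alpha,\alpha]^k:\sum_j a_j=0\}$. The concave function $\sum_j\log(1-a_j)$ attains its minimum at a vertex. At a vertex, at least $k-1$ coordinates equal $\pm\alpha$, and the zero sum forces the last one into $\{0,\pm\alpha\}$. Hence each of $\alpha$ and $-\alpha$ occurs $\lfloor k/2\rfloor=m_*$ times, which proves (i).

(ii) Let $\mathcal A$ be the compact set of matrices with the given zero blocks and operator norm at most one. We first show that
$$
\dim\ker(I-M)\le m(G)\qquad\text{for all }M\in\mathcal A. \tag{2}
$$

Let $W\ne\{0\}$ be a subspace of this kernel, and consider the quadratic forms $q_\nu(v)=\|v^\nu\|_2^2$ on $W$. A nonzero polynomial vanishes only on a null set. We can therefore choose $v\in W\setminus\{0\}$ such that $q_\nu(v)=q_\mu(v)$ only if $q_\nu=q_\mu$ on all of $W$.

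Let $J$ be the set of players maximizing $q_\nu(v)$. We have $v^\nu=(Mv)^\nu$, and the right side is unchanged when all blocks except those of the in-neighbours of $\nu$ are set to zero. Therefore
$$
\|v^\nu\|_2\le\max_{\mu\to\nu}\|v^\mu\|_2 ,
$$
where an empty maximum is zero. So every player in $J$ has an in-neighbour in $J$, and $J$ contains a cycle $C$.

The forms $q_\nu$, $\nu\in C$, are nonzero and identical on $W$. They thus have a common kernel $W'=\{u\in W:u^\nu=0\}$, whose codimension in $W$ lies between $1$ and $n_C$. Start from $W=\ker(I-M)$ and repeat with $W'$ in place of $W$ until $\{0\}$ is reached. Later cycles avoid $C$, because the forms of its players vanish on $W'$. Summing the codimensions proves (2).

The powers of $M$ are bounded, so the eigenvalue $1$ has no nontrivial Jordan block. Its algebraic multiplicity is thus at most $m(G)$.

There is now an $\eta\in(0,1]$ such that every $M\in\mathcal A$ has at most $m(G)$ eigenvalues within distance $\eta$ of $1$. Otherwise, compactness and continuity of eigenvalues would give a matrix in $\mathcal A$ violating the multiplicity bound. As there are finitely many digraphs on $\mathcal I$, we may choose $\eta$ independently of $G$. Finally, $A\in\mathcal A$ and each of its eigenvalues is at distance at least $\delta$ from $1$. Hence $\det(I-A)\ge\eta^n\delta^{m(G)}$.

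(iii) Let $H=(\|A_{\nu\mu}\|_2)_{\nu,\mu}$. For $r=1,\dots,n_1$, let $H_r$ be its principal submatrix on $\{\nu:n_\nu\ge r\}$. A product of blocks along a closed walk has rank at most the smallest $n_\nu$ on the walk, and its trace is at most its rank times its norm. Hence $\operatorname{tr}A^k\le\sum_r\operatorname{tr}H_r^k$, and
$$
\log\det(I-A)=-\sum_{k\ge1}\frac{\operatorname{tr}A^k}{k}\ \ge\ \sum_r\log\det(I-H_r).
$$

Row $\nu$ of $H$ lies in the simplex with vertices $0$ and $\alpha e_\mu$, $\mu\to\nu$. On the product of these simplices, each $\det(I-H_r)$ is positive and affine in every single row. The right side is therefore concave in every row, and we can replace the rows one at a time by vertices without increasing it.

Each row then has at most one nonzero entry. The cycles of the resulting matrix form a vertex-disjoint family $\mathcal C$ in $G$, and
$$
\prod_r\det(I-H_r)=\prod_{C\in\mathcal C}(1-\alpha^{|C|})^{n_C}\ge(1-\alpha^2)^{m(G)}.\qquad\blacksquare
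$$

### 3.2 A lattice search

Let $Q=[-\frac12,\frac12]^n$ and $s=\max_{u\in Q}\|u\|_w$.

> **Algorithm 1 (Lattice search).**
>
> 1. Take $x^0\in E_\rho$, for instance $\bar x$. Put a nearest point of $\mathbb Z^n$ in a queue and set $\mathcal L=\emptyset$.
> 2. While the queue is nonempty, remove a point $z$. If $\|\Phi(z)\|_w\le\rho+2s$, add $z$ to $\mathcal L$ and enqueue those of its $2n$ neighbours $z\pm e_j$ that have never been enqueued.
> 3. Return $\mathcal L$.

A starting point can be found by iterating $T$, since each step multiplies $\|\Phi\|_w$ by at most $\alpha$. We do not count this preliminary cost. The search itself uses neither $\alpha$ nor $G$.

**Theorem 1.** *Under Assumptions 1–3, the following hold.*

*(i) $\mathcal S\subseteq\mathcal L+Q$ and $\pi(\mathcal S)\subseteq\pi(\mathcal L)$.*

*(ii) $|\mathcal L|=O(\delta^{-m})$, and Algorithm 1 evaluates $T$ at most $2n|\mathcal L|+1$ times.*

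*(iii) $|\pi(\mathcal S)|=O(\delta^{-\min\{i,m\}})$.*

*Proof.* (i) Let $x\in E_\rho$ and $y=x+t(T(x)-x)$ with $t\in[0,1]$. Then
$$
\|\Phi(y)\|_w\le\|y-T(x)\|_w+\|T(x)-T(y)\|_w\le(1-t)\rho+\alpha t\rho\le\rho.
$$
The polygonal path through $x,T(x),T^2(x),\dots$ therefore stays in $E_\rho$. It converges to $\bar x$, an interior point of $E_\rho$. So $E_\rho$ is connected. It is also bounded, because
$$
\delta\|x-y\|_w\le\|\Phi(x)-\Phi(y)\|_w\le2\|x-y\|_w\qquad\text{for all }x,y. \tag{3}
$$

Let $Z$ be the finite set of $z\in\mathbb Z^n$ whose closed cube $z+Q$ meets $E_\rho$. By (3), every $z\in Z$ passes the test in step 2.

Since $E_\rho$ is connected, any two of these cubes are joined by a chain in which consecutive cubes share a point of $E_\rho$. The centres of all cubes containing a given point form a product of sets of one or two consecutive integers. Hence $Z$ is connected by unit steps. It contains the initial point, so $Z\subseteq\mathcal L$ and $\mathcal S\subseteq E_\rho\subseteq\mathcal L+Q$. Any integer coordinate of a point of $z+Q$ equals the same coordinate of $z$, which gives the second inclusion.

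(ii) By (3), $\Phi$ is Lipschitz and injective. Rademacher's theorem and the area formula [11, Chapter 3] state that such a map is differentiable almost everywhere, and that
$$
\int_E|\det D\Phi|=\operatorname{vol}\Phi(E)\qquad\text{for measurable }E.
$$

Wherever it exists, $DT$ satisfies the hypotheses of Proposition 1. The cubes $z+Q$, $z\in\mathcal L$, have disjoint interiors and lie in $E_{\rho+4s}$. Thus
$$
|\mathcal L|\le\operatorname{vol}E_{\rho+4s}\le\frac{\operatorname{vol}\{y:\|y\|_w\le\rho+4s\}}{\operatorname{ess\,inf}\det(I-DT)}=O(\delta^{-m}). \tag{4}
$$
Every tested point except the first is a neighbour of a point of $\mathcal L$.

(iii) Combine (i) and (ii) with the inclusion $\pi(\mathcal S)\subseteq\pi(\mathcal B)\cap\mathbb Z^i$. The latter set has $O(\delta^{-i})$ points. $\blacksquare$

In a purely integer game, one exact BR per player at each feasible point of $\mathcal L$ now identifies $\mathcal S$. In a mixed-integer game, a continuous equilibrium problem remains to be examined for each candidate integer part.

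For diagonally dominant games, (1) and Proposition 1(iii) bound the denominator in (4) below by $(1-\alpha^2)^{m(G)}$. For scalar players the same follows from Assumption 1 alone. With scalar players and unit weights, we obtain the explicit bound
$$
|\mathcal L|\le(2\beta+4)^N(1-\alpha^2)^{-m(G)},
$$
where $m(G)\le\lfloor N/2\rfloor$ is the largest number of vertex-disjoint cycles.

## 4 Lower bounds

All our examples are *tracking games*, with costs
$$
\theta_\nu(x)=\tfrac12\|x^\nu-\tau_\nu(x^{-\nu})\|_2^2 .
$$
The *targets* $\tau_\nu$ are $C^2$, and each $X_\nu$ is the whole space or a box with integer vertices. Then $T_\nu$ is the projection of $\tau_\nu$ onto $X_\nu$, and $R_\nu$ rounds its integer-restricted coordinates to nearest integers. So Assumptions 2 and 3 hold, with $\beta=\frac12$, in both the Euclidean and the maximum norm.

The game mapping is $x-\tau(x)$. Moreover, $\sigma_\nu=1$ and $\bar\sigma_{\nu\mu}=\sup_X\|\partial\tau_\nu/\partial x^\mu\|_2$.

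### 4.1 Games with many equilibria

The next construction combines two familiar ideas. One is copying values around disjoint cycles (see [7, Section 1]). The other is the dead band created by rounding a contraction, known from digital filters [12].

**Theorem 2.** *Fix the numbers $n_\nu$ and $i_\nu$, and suppose that either*

*(a) the norm is the maximum norm and $G$ is complete, or*

*(b) the norm is Euclidean, $G$ is arbitrary, and $2i_\nu\ge n_\nu$ for all $\nu$.*

*For every $\alpha\in(0,1)$ there is a strongly monotone quadratic tracking game with interaction digraph $G$ that satisfies Assumption 1 with unit weights and has*
$$
|\pi(\mathcal S)|\ge(2n\delta)^{-\min\{i,m\}}.
$$
*In case (b) the game is diagonally dominant.*

*Proof.* Put $k=\min\{i,m\}$. We first form $k$ disjoint *rings*. A ring is a cyclically ordered set of scalar variables, at least one of them integer, in which consecutive variables belong to different players.

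In case (a), choose any $k$ integer variables, of which $k_\nu$ belong to player $\nu$. We match each to an unchosen variable of another player by Hall's theorem. A set of chosen variables with at least two owners has all $n-k\ge k$ unchosen variables as possible partners. A set owned by $\nu$ alone has $(n-k)-(n_\nu-k_\nu)\ge k_\nu$ possible partners, since $k\le n-n_\nu$. The matched pairs are the rings.

In case (b), take a family of cycles attaining $m(G)$. Each of its cycles has $\sum_{\nu\in C}i_\nu\ge n_C$, so $k=m(G)$. Form $n_C$ rings along $C$, each using one variable of every player in $C$. To do so, first give each ring a different integer variable, and then fill the remaining positions with unused variables. This is possible because $n_\nu\ge n_C$ on $C$.

Let $X=\mathbb R^n$. The target of a variable in a ring is $\alpha$ times its predecessor, and all other targets are zero. Thus $\tau(x)=\alpha\Pi x$ for a partial permutation matrix $\Pi$, and the game is strongly monotone with constant $\delta$. Assumption 1 is immediate in case (a). In case (b), each player copies distinct coordinates of at most one opponent, which gives diagonal dominance.

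For each ring, choose an integer $t$ with $|t|\le1/(2n\delta)$. Set its integer variables to $t$, and successively set its continuous variables to their targets. Set all variables outside the rings to zero. The target of an integer variable in the ring is then $\alpha^jt$ for some $1\le j\le n$, and
$$
|t-\alpha^jt|\le n\delta|t|\le\tfrac12 .
$$
So this point is an equilibrium. Each ring offers at least $1/(2n\delta)$ choices of $t$, and different choices give different integer parts. $\blacksquare$

For two scalar integer players, this game has the equilibria $(t,t)$ for all integers $|t|\le1/(2\delta)=\rho/\delta$. The radius of $\mathcal B$ therefore cannot be reduced in general. The gain in Theorem 1 comes from the shape of $E_\rho$.

### 4.2 The cost of deciding existence

A game with few equilibria might still be easy to solve. We rule this out in the worst case, even for a generous oracle.

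The algorithm knows the feasible sets, $\alpha$, $\beta$, $w$ and $\bar x$. A *query* at $x\in\mathbb R^n$ returns the entire functions $\theta_\nu(\cdot,y^{-\nu})$, for all $\nu$ and all $y$ with $\|y-x\|_\infty\le\frac14$. One query thus supplies the costs, their derivatives, and all relaxed and exact BRs at $x$.

From now on, put
$$
\lambda=\alpha^3,\qquad K=\lfloor1/(7\delta)\rfloor.
$$
Since $1-\lambda\le3\delta$, we have
$$
|t-\lambda t|\le\tfrac37\qquad\text{whenever }|t|\le K. \tag{5}
$$
In any dimension, $\phi$ denotes a fixed smooth function with $\phi(0)=1$ and support in $\{u:\|u\|_\infty<\frac14\}$.

**Theorem 3.** *Let $i=n$, let $G$ be complete, and let the norm be the Euclidean or the maximum norm. For $\alpha\ge13/14$ there is a family of strongly monotone tracking games satisfying Assumption 1 with $\omega\le2$, each with at most one equilibrium, on which both of the following tasks require $\Omega(\delta^{-m})$ queries:*

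*(i) deciding whether an equilibrium exists;*

*(ii) finding the equilibrium, given that it exists.*

*This holds for randomized algorithms with success probability at least $2/3$. In the Euclidean case the games are diagonally dominant.*

*Proof.* **Construction.** Take $m$ rings of length two as in Theorem 2. In the Euclidean case, use the cycles $\{1,2\},\{3,4\},\dots$. Write the rings as $(a_j,b_j)$, $j=1,\dots,m$, and let $\nu_0$ be the owner of $a_1$. Set $X=[0,K]^n$ and
$$
g(b)=\begin{cases}b+\frac12,& b\le K-1,\\[2pt] K-\frac12+\frac14\sin\big(4(b-K+1)\big),& b\ge K-1.\end{cases}
$$
This function is $C^2$, with $|g'|\le1$ and $K-0.70<g(K)<K-0.68$.

Let $0<\varepsilon\le\frac1{10}$. In the game $\Gamma_\emptyset$, the targets are

- $g(b_1)+\varepsilon$ for $a_1$;
- $\lambda$ times the partner variable for every other paired variable;
- zero for unpaired variables.

For $t\in\{0,\dots,K-1\}^m$, let $p_t$ be the point with $a_j=b_j=t_j$ for all $j$ and all other coordinates zero. The game $\Gamma_t$ differs from $\Gamma_\emptyset$ only in the target of $a_1$, which becomes
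$$
g(b_1)+\varepsilon-2\varepsilon\,\phi(x^{-\nu_0}-p_t^{-\nu_0}).
$$

**Assumptions.** Take $w_{\nu_0}=\alpha^2$ and all other weights equal to one. For $\nu\ne\nu_0$, the map $w_\nu\tau_\nu$ has Lipschitz constant at most $\lambda/\alpha^2=\alpha$ with respect to $\|\cdot\|_w$. For $\nu_0$, the constant is at most $\alpha^2(1+c\varepsilon)$, where $c$ depends only on $\phi$ and $n$. This is at most $\alpha$ for small $\varepsilon$. In the Euclidean case the same estimates bound $w_\nu\sum_\mu\bar\sigma_{\nu\mu}/w_\mu$, so the games are diagonally dominant.

For $\varepsilon=0$, the Jacobian of the game mapping splits over the pairs and the unpaired variables. The symmetric part of the block of $(a_1,b_1)$ has least eigenvalue
$$
1-|g'+\lambda|/2\ge(1-\lambda)/2 .
$$
For all other blocks the least eigenvalue is at least $1-\lambda$. Hence all the games are strongly monotone for small $\varepsilon>0$.

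**Equilibria.** By (5), at an equilibrium $a_j=b_j$ for all $j$ and the unpaired variables vanish. At any integer point of $X$ with these properties, every variable other than $a_1$ is optimal.

If $b_1=K$, the optimal value of $a_1$ is $K-1$. If $b_1<K$, it is $b_1+1$, except at the point $p_t$ of $\Gamma_t$, where it is $b_1$. Here we use that $p_t^{-\nu_0}$ determines $t$, because each pair has a variable not owned by $\nu_0$. Thus $\Gamma_\emptyset$ has no equilibrium, and $p_t$ is the only equilibrium of $\Gamma_t$.

**Queries.** A query at $x$ distinguishes $\Gamma_t$ from $\Gamma_\emptyset$ only if $\|x^{-\nu_0}-p_t^{-\nu_0}\|_\infty<\frac12$. This holds for at most one $t$. In particular, after discarding one index we are left with $M=K^m-1$ games $\Gamma_t$ that have the same relaxed equilibrium as $\Gamma_\emptyset$.

Consider an algorithm making at most $q$ queries, and fix its random choices. Its runs on $\Gamma_\emptyset$ and $\Gamma_t$ coincide for all but at most $q$ indices $t$. Now average over the random choices and over a uniform $t$.

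In (i), the probabilities of answering "yes" on $\Gamma_t$ and on $\Gamma_\emptyset$ differ by at most $q/M$, so $q\ge M/3$. In (ii), the coinciding runs have a common output, which is correct for at most one $t$. The success probability is thus at most $(q+1)/M$, so $q\ge2M/3-1$. $\blacksquare$

Theorems 1 and 3 show that, for these purely integer classes with $\beta\ge\frac12$ and $\omega\ge2$, deciding existence and listing all equilibria both have query complexity $\Theta(\delta^{-m})$. By comparison, an approximate fixed point of a maximum-norm contraction on a cube can be found with a number of queries logarithmic in the inverse accuracy [13].

### 4.3 Jacobi orbits that fill the ball

**Theorem 4.** *Let $n_\nu=i_\nu=d\ge2$ for all $\nu$, and use the Euclidean norm. For all $\alpha$ close enough to one, there is a diagonally dominant, strongly monotone tracking game with $\omega\le2$ whose Jacobi iteration has a periodic orbit with $\Omega(\delta^{-n})$ distinct points. All BRs along this orbit are unique.*

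*Proof.* **Cycles in a grid.** Put $L=2\lfloor K/d\rfloor$ and consider the grid graph on $\{0,\dots,L-1\}^d$. A Hamiltonian path through the last $d-1$ coordinates shows that it contains a planar $L\times L^{d-1}$ grid. Cut this grid into $L^d/4$ squares of size $2\times2$, and order them so that consecutive squares are adjacent.

Any $r$ consecutive squares carry a cycle of length $4r$. To obtain it, start from their boundary 4-cycles. For each consecutive pair of squares, replace the two facing edges by the two edges joining their endpoints.

Let $q=\lfloor L^d/(4N)\rfloor$, which exceeds $N$ for small $\delta$. We obtain disjoint cycles $C_0,\dots,C_{N-1}$ of lengths $4r_j$, where $r_j=q-j$. Comparing exponents of primes gives
$$
\operatorname{lcm}(r_0,\dots,r_{N-1})\ge\frac{\prod_jr_j}{\prod_{j<k}\gcd(r_j,r_k)}\ge\frac{(q-N)^N}{N^{N^2}}=\Omega(\delta^{-n}). \tag{6}
$$

**An embedding.** Let $\Xi$ be the invertible matrix with columns $\xi_1=\mathbf 1$ and $\xi_j=\mathbf 1-2e_j$ for $j=2,\dots,d$. Every entry of $\Xi y$ has the parity of $\sum_jy_j$. We can therefore map the grid into $\mathbb Z^d$ by
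$$
h(y)=\begin{cases}\Xi y/2,&\sum_jy_j\text{ even},\\ -(\Xi y+\mathbf 1)/2,&\sum_jy_j\text{ odd}.\end{cases}
$$
The first coordinate of $h(y)$ is nonnegative in the even case and negative in the odd case, so $h$ is injective. Also $\|h(y)\|_\infty\le dL/2\le K$. If $y$ and $y'$ are adjacent in direction $j$, then
$$
-h(y)-h(y')=(\mathbf 1\pm\xi_j)/2\in\{0,1\}^d .
$$

Let $U=\bigcup_jh(C_j)$. Orient the cycles and let $f:U\to U$ be the successor map. Then $b(u):=-u-f(u)$ lies in $\{0,1\}^d$ for all $u\in U$.

**The game.** Take $X=\mathbb R^n$ and
$$
\tau_1=x^N+\tfrac12\mathbf 1+\varepsilon\sum_{u\in U}\big(2b(u)-\mathbf 1\big)\phi(x^N-u),
$$
$$
\tau_2=-\lambda x^1,\qquad \tau_\nu=\lambda x^{\nu-1}\quad(3\le\nu\le N).
$$
With $w_1=\alpha^2$ and all other weights equal to one, diagonal dominance for small $\varepsilon$ follows as in Theorem 3.

For $\varepsilon=0$ and $v\ne0$, write $\ell_\nu=\|v^\nu\|_2$ and $\ell_0=\ell_N$. Then
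$$
v^\top(I-D\tau)v\ge\tfrac12\sum_{\nu=1}^N(\ell_\nu-\ell_{\nu-1})^2+(1-\lambda)\sum_{\nu=2}^N\ell_\nu\ell_{\nu-1}>0.
$$
So the game is strongly monotone for small $\varepsilon>0$.

**The orbit.** The unique BR of player 1 to $x^N=u\in U$ is $u+b(u)=-f(u)$. By (5), on integer vectors with entries in $[-K,K]$, player 2 negates its predecessor's strategy and each later player copies its predecessor's strategy.

Choose $u_j\in h(C_j)$ for $0\le j<N$, and define $u_{k+N}=f(u_k)$. Then
$$
x^k=(-u_{k+N-1},\,u_{k+N-2},\dots,u_k)
$$
is a periodic Jacobi sequence. Every $N$ steps, each of the $N$ points advances once along its own cycle. The subsequence $x^0,x^N,x^{2N},\dots$ therefore has $\operatorname{lcm}(4r_0,\dots,4r_{N-1})$ distinct points, and (6) completes the proof. $\blacksquare$

Every point of this orbit is a cluster point, so it lies in $\mathcal B$, which has $O(\delta^{-n})$ lattice points. As a bound on the number of cluster points, [1, Theorem 4(iii)] is thus optimal up to a constant factor. One period of the Jacobi method can cost at least the square, in order of magnitude, of listing all equilibria by Algorithm 1.

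## 5 Discussion on the weights and on strong monotonicity

The constants in Theorem 1 depend on $\omega$. Without a bound on $\omega$, the exponent itself changes.

**Proposition 2.** *Let $n_\nu=i_\nu=1$ for all $\nu$, and allow arbitrary positive weights. Under Assumptions 1 and 2,*
$$
|\mathcal S|\le(2\beta+1)(2\beta/\delta+1)^{N-1}.
$$
*For every $\alpha\in(0,1)$, some tracking game satisfies Assumption 1 for suitable weights and has $|\mathcal S|\ge(7\delta)^{-(N-1)}$.*

*Proof.* For the upper bound, relabel the players so that $w_1\ge\dots\ge w_N$. If $x,y\in\mathcal S$ agree in their first $k-1$ coordinates, then
$$
\|x-y\|_w\le\alpha\|x-y\|_w+2\beta w_k .
$$
Hence $|x^k-y^k|\le2\beta/\delta$. For $k=N$, Assumption 2 gives $|x^N-y^N|\le2\beta$. Counting one coordinate at a time proves the bound.

For the lower bound, put $\gamma=\alpha^{3/2}$, so that $\gamma<\alpha$ and $\lambda<\alpha\gamma$. Let $w_\nu=B^{\nu-N}$ with $B$ large. For $t\in\{0\}\times\{0,\dots,K\}^{N-1}$, define
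$$
x^N(t)=t_N,\qquad x^\nu(t)=t_\nu+\lfloor\gamma Bx^{\nu+1}(t)\rfloor\quad(\nu<N),
$$
and let $y^\nu(t)=x^\nu(t)-(1-\lambda)t_\nu$ for all $\nu$.

Take $t\ne t'$, and let $k\ge2$ be the largest index at which they differ. Put $D=w_k|t_k-t'_k|$, and write $\Delta$ for differences between $t$ and $t'$. Then:

- for $\nu>k$, we have $\Delta x^\nu=\Delta y^\nu=0$;
- for $\nu=k$, we have $w_k|\Delta x^k|=D$ and $w_k|\Delta y^k|=\lambda D$;
- for $\nu<k$, both $w_\nu|\Delta x^\nu|/D$ and $w_\nu|\Delta y^\nu|/D$ tend to $\gamma^{k-\nu}$ as $B\to\infty$.

There are finitely many pairs $t,t'$. So for large $B$, all of them satisfy
$$
w_\nu|\Delta y^\nu|\le\alpha\max_{\mu\ne\nu}w_\mu|\Delta x^\mu|\qquad\text{for all }\nu.
$$
Indeed, take $\mu=k-1$ when $\nu=k$, and $\mu=k$ when $\nu<k$.

By McShane's theorem [14], a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Apply this to $x^{-\nu}(t)\mapsto y^\nu(t)$, and mollify the extension with uniform error below $1/14$. This gives smooth targets satisfying Assumption 1. By (5), the target of player $\nu$ at $x(t)$ is within $1/2$ of $x^\nu(t)$. The $(K+1)^{N-1}$ distinct points $x(t)$ are therefore equilibria. $\blacksquare$

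Strong monotonicity alone does not give a square-root law either.

**Example 1.** Take $N\ge3$ scalar integer players, $X=\mathbb R^N$, and the Cournot-type targets $\tau_\nu=-(1-\delta)\sum_{\mu\ne\nu}x^\mu$. The game mapping $\delta x+(1-\delta)\mathbf 1\mathbf 1^\top x$ is $N$-Lipschitz and strongly monotone with constant $\delta$.

If $\sum_\nu x^\nu=0$, then $\tau_\nu=(1-\delta)x^\nu$. So every integer point with zero sum and $\|x\|_\infty\le1/(2\delta)$ is an equilibrium. There are $\Theta(\delta^{-(N-1)})$ such points.

## 6 Conclusion

For purely integer games with weights of bounded ratio, the ball of [1] can be filled, up to a constant factor, by one BR orbit. Under Assumptions 1–3 the equilibria number only $O((1-\alpha)^{-m})$, with $m\le n/2$. In the Euclidean and maximum norms with unrestricted interactions, this is the exact order both of the largest solution set and of the number of queries needed to decide existence.

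Three cases are not settled here. In the Euclidean norm, we have not determined the exact exponent in general when some player has more continuous than integer variables. The query lower bound uses unrestricted interactions and weights that are close but not equal. Finally, the long orbits are constructed only for players of equal dimension $d\ge2$.
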